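# Hadamard conjugation by counting sign changes, with two results on parsimony

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the extended Kimura 3ST model, Hadamard conjugation converts the edge lengths of a phylogenetic tree into the probabilities of the patterns of differences at its leaves, and back. We give a short proof of this inversion theorem. It applies to any tree, root position and root distribution, whenever Kimura's edge lengths are defined as real numbers. The proof reduces the usual Fourier argument to independence and one parity observation. We also give short proofs of the two theorems on maximum parsimony that Steel, Hendy and Penny derived from the conjugation. The first is consistency for four taxa under the 3ST model with a molecular clock. The second is a Poisson-style bound on Fitch lengths, which we extend to finite abelian group-based models in which no change is a most likely outcome on every edge.

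## 1 Introduction

Aligned DNA sequences record the differences between living species, while the substitutions that caused those differences are hidden on the edges of an unknown tree. For Kimura's three substitution-type (3ST) model [10], an explicit formula leads from the probabilities of the observable patterns back to the tree and its edge lengths. This formula, Hadamard conjugation, was found for two colors by Hendy and Penny [7], [8], and for the 3ST model by Steel, Hendy, Székely and Erdős [14]. It is the main inversion theorem in the paper of Steel, Hendy and Penny [13, Theorems 6 and 7], who prove it by means of sets of paths in the tree.

We first describe the model and the two vectors that the theorem relates. In section 2.1 we prove the theorem, and in section 2.2 we compare the proof with earlier ones. Section 2.3 treats rates that vary across sites. In section 3 we turn to the two results on parsimony in [13], and obtain each by conditioning on the substitutions on some of the edges. None of our proofs relies on a result of [13].

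### 1.1 General formulation

**Random colorings** Let $T$ be a phylogenetic tree, that is, a tree with a set $S$ of $n\ge2$ labelled leaves whose other vertices have degree at least 3. A rooted version $T^{+\rho}$ is obtained by placing a root $\rho$ at a non-leaf vertex, or at a new vertex bisecting an edge.

Identify the four nucleotides with the *colors* $C=\{00,01,10,11\}$, added bitwise modulo 2, and write $0$ for $00$. In the *extended Kimura 3ST model* the root receives a color from an arbitrary distribution. Every other vertex receives the color of its parent plus a random *increment*. The increments are independent of each other and of the root color, and their distributions may differ from edge to edge. The three nonzero increments are the three types of substitution.

Let $\chi(v)$ be the color of vertex $v$. For an edge $e=\{u,v\}$ of $T$, put
$$g_e=\chi(u)+\chi(v),\qquad P_g(e)=\mathbb P[g_e=g].$$
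Then $g_e$ is the increment on $e$, or the sum of the increments on its two halves if $\rho$ bisects $e$. Hence the variables $g_e$ are independent.

**Edge lengths** The three *lengths* $Q_g(e)$, $g\neq0$, of an edge $e$ are defined by the three equations
$$1-2\big(P_a(e)+P_b(e)\big)=\exp\big(-2(Q_a(e)+Q_b(e))\big),\tag{1}$$
one for each pair $a,b$ of distinct nonzero colors. Solving them, with $c$ the third nonzero color, gives Kimura's formula
$$Q_a=-\frac14\ln\frac{(1-2P_a-2P_b)(1-2P_a-2P_c)}{1-2P_b-2P_c},$$
which is the form used in [13, equation (13)].

In section 2 we assume only that (1) has a real solution on each edge, that is, that its three left sides are positive. For a continuous-time process, $Q_g(e)$ is the expected number of substitutions of type $g$ on $e$. We do not require such a process, and the lengths may be zero or negative.

### 1.2 The two spectra

Fix a leaf $r$ and let $S'=S-\{r\}$. The *quotient pattern* is the random vector
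$$Z=\big(\chi(i)+\chi(r)\big)_{i\in S'}\in C^{S'}.$$
Its distribution $s$, with entries $s_z=\mathbb P[Z=z]$, is the *sequence spectrum*.

For an edge $e$ of $T$, let $\alpha_e$ be the set of leaves that $e$ separates from $r$. Let $z(e,g)\in C^{S'}$ equal $g$ on $\alpha_e$ and $0$ elsewhere. This is the quotient pattern left by a single substitution of type $g$ on $e$. The sets $\alpha_e$ are nonempty and distinct, so the patterns $z(e,g)$ with $g\ne0$ are nonzero and distinct. The *edge length spectrum* is the vector $q$, indexed by $C^{S'}$, for which

- $q_{z(e,g)}=Q_g(e)$ for each edge $e$ and each $g\ne0$;
- $q_z=0$ for every other nonzero $z$;
- $q_0$ is chosen so that the entries of $q$ sum to zero.

In [13] a pattern is written as a pair of subsets of $S'$, the supports of its first and second bits. In that notation the three patterns belonging to $e$ are $(\emptyset,\alpha_e)$, $(\alpha_e,\emptyset)$ and $(\alpha_e,\alpha_e)$.

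Finally, regard the elements of $C^{S'}$ as strings of $2n-2$ bits, and let $H=[(-1)^{y\cdot z}]$. This Hadamard matrix is the $(2n-2)$-fold Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, so $H^{-1}=4^{1-n}H$. Each row $h$ of $H$ gives every pattern $z$ a sign $h(z)=\pm1$, and
$$h(z+z')=h(z)h(z').\tag{2}$$

## 2 The Model and its Inversion

### 2.1 Inverting the extended 3ST model

**Theorem 1** ([14]; [13, Theorems 6 and 7]) *Under the extended Kimura 3ST model with real edge lengths, for any root position and root distribution,*
$$s=H^{-1}\exp(Hq)\qquad\text{and}\qquad q=H^{-1}\ln(Hs),$$
*where $\exp$ and $\ln$ act entry by entry.*

**Proof** Both formulae say that $h\cdot s=\exp(h\cdot q)$ for every row $h$ of $H$. Fix $h$, and for each edge $e$ let
$$D_e=\{g: h(z(e,g))=-1\}.$$
The three nonzero patterns $z(e,g)$ sum to $0$, so their signs have product $+1$. Thus $D_e$ is either empty or a pair of nonzero colors. Trivially in the first case, and by (1) in the second,
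$$\mathbb E\,h(z(e,g_e))=1-2\sum_{g\in D_e}P_g(e)=\exp\Big(-2\sum_{g\in D_e}Q_g(e)\Big).\tag{3}$$

Now $\chi(i)+\chi(r)$ is the sum of the $g_e$ along the path from $r$ to $i$, so $Z=\sum_e z(e,g_e)$. By (2), independence and (3),
$$h\cdot s=\mathbb E\,h(Z)=\prod_e\mathbb E\,h(z(e,g_e))=\exp\Big(-2\sum_{z:\,h(z)=-1}q_z\Big)=\exp(h\cdot q).\tag{4}$$
The last equality holds because the entries of $q$ sum to zero. $\square$

**Remarks** (1) If every edge has at least one nonzero length, the support of $q$ displays all the sets $\alpha_e$. A phylogenetic tree is determined by these sets (Buneman [4]), so in this case $s$ determines $T$ as well as its edge lengths.

(2) In the *2-color Neyman model* the colors are single bits, and edge $e$ changes color with probability $p_e<\frac12$. Its one length $Q(e)$ is defined by $1-2p_e=\exp(-2Q(e))$. Here $D_e$ is $\emptyset$ or $\{1\}$, so (3) is immediate. Equation (4) then gives the 2-color conjugation [13, Theorem 8], with $H$ of order $2^{n-1}$.

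### 2.2 Relation to earlier proofs

The earlier proofs known to us are of three kinds.

**Path sets** The proof in [13] first shows that the root can be moved to a leaf. It then attaches two sets of paths to each row of $H$, divides their union into three parts, and expands and regroups a product of three signed sums. Hendy and Snir [9] develop this method further. The three parts correspond to the three nonempty possibilities for $D_e$. Since (3) reads the same in every case, we need not find out which case occurs, and the path sets and the regrouping disappear.

**Commuting rate matrices** Bashford et al. [1], Bryant [3], and Sumner, Jarvis and Holland [15] lift the rate matrix of each edge to an operator on the space of all patterns. They show that the pattern distribution comes from the exponential of the sum of these operators, and diagonalize that sum. The proof above needs no rate matrices, matrix exponentials or diagonalization.

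**Fourier analysis** The closest arguments are those of Evans and Speed [5] and Székely, Steel and Erdős [16], together with Bryant's version for systems of splits [2]. This route has two stages, conveniently set out in [12, Theorems 2.1 and 2.4]. The first assigns to each edge a character of $C$, formed from the characters at the leaves beyond it, and writes each entry of $Hs$ as a product of transforms over the edges. The second identifies the entries of $H^{-1}\ln(Hs)$ with edge parameters.

Our proof is a shortening of this last route and rests on the same principle. The expression of $Z$ as a sum of independent terms, and the factorization of the expectation in (4), come from [2], [5] and [16]. The identity used in the last step of (4) also occurs in [1], [9] and [13]. The saving comes from writing each factor directly in terms of the entries of $q$ to which $h$ gives a minus sign. We then have no edge characters to compute and no second stage to carry out, and the root plays no part.

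### 2.3 An extension: rates that vary across sites

Suppose that sites $1,\dots,N$ evolve on $T$ under the model of Theorem 1, and that site $j$ has edge length spectrum $\lambda_jq$, where $\lambda_j>0$. Let $\bar s$ be the average of their sequence spectra, and let $M(x)=\frac1N\sum_j\exp(\lambda_jx)$.

**Theorem 2** ([13, Theorem 9]) *Under these assumptions, with $M$ and $M^{-1}$ acting entry by entry,*
$$\bar s=H^{-1}M(Hq)\qquad\text{and}\qquad q=H^{-1}M^{-1}(H\bar s).$$

**Proof** Applying Theorem 1 at each site and averaging gives $H\bar s=M(Hq)$. The function $M$ is strictly increasing, so it has an inverse on its range. $\square$

## 3 Applications

The *Fitch length* of a leaf coloring on a tree is the least number of edges with differently colored ends, over all extensions of the coloring to the other vertices. *Maximum parsimony* selects a fully resolved tree (one whose non-leaf vertices all have degree 3) with the least total Fitch length over the sites.

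The next two theorems were obtained in [13] by expanding the Hadamard conjugation. It is shorter to work directly with the independent increments behind Theorem 1.

### 3.1 Consistency of parsimony for four taxa under a molecular clock

Parsimony can converge to the wrong tree on four taxa [6]. Hendy and Penny [8] showed that a molecular clock prevents this in the 2-color model, and [13] extends their result to the 3ST model.

Under the *molecular clock*, each vertex $v$ of $T^{+\rho}$ has an age $t(v)$. Ages are zero at the leaves and do not increase away from the root. The *span* $t_e$ of an edge of $T$ is the absolute difference between the ages of its ends; for an edge bisected by $\rho$ we add the spans of its halves. There are three rates $\kappa_g>0$ such that $Q_g(e)=\kappa_gt_e$ on every edge.

**Theorem 3** ([13, Theorem 10]) *Suppose that sites evolve independently and identically under the 3ST model with a molecular clock, on a fully resolved four-leaf tree $T$ whose central edge has span $m>0$. As the number of sites grows, the probability that $T$ is the unique maximum parsimony tree tends to 1.*

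**Proof** Let $h$ be one of the three nonconstant rows of the $4\times4$ Hadamard matrix indexed by $C$. By (1), $\mathbb E\,h(g_e)=\exp(-c_ht_e)$, where $c_h=2\sum_{g:\,h(g)=-1}\kappa_g>0$. These expectations multiply when independent increments are added. So if $X$ is the sum of the $g_e$ over any set of edges of total span $t$, inverting the $4\times4$ matrix gives
$$\mathbb P[X=g]=\frac14\Big(1+\sum_hh(g)\exp(-c_ht)\Big)\le\mathbb P[X=0]=:f(t).\tag{5}$$
The function $f$ is positive and strictly decreasing.

Let $u,v$ be the two non-leaf vertices of $T$, with $t(u)\le t(v)$. The root cannot bisect a pendant edge at $u$, since then $t(u)=t(v)+m$. Label the leaves so that $1,2$ are adjacent to $u$, leaves $3,4$ are adjacent to $v$, and the edge to $3$ is not bisected. Write $t_i$ and $g_i$ for the span and increment of the edge to leaf $i$, and $g_0$ for the increment on the central edge. Then $t_1=t_2=t(u)$ and $t_3=t(v)$, so
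$$t_1=t_2\le t_3\le t_2+m.\tag{6}$$

A leaf coloring has the same Fitch length on all three fully resolved trees unless it uses two colors twice each. In that case it has length 1 on the tree that pairs the equal colors, and length 2 on the other two. The expected Fitch length on the tree $13|24$ therefore exceeds that on $T=12|34$ by $A-B$, where
$$A=\mathbb P[\chi(1)=\chi(2),\ \chi(3)=\chi(4)],\qquad B=\mathbb P[\chi(1)=\chi(3),\ \chi(2)=\chi(4)].$$
(The constant colorings are counted in both terms and cancel.)

By independence, $A=f(t_1+t_2)f(t_3+t_4)$. To bound $B$, condition on $g_0,g_2,g_4$. These decide whether $\chi(2)=\chi(4)$, an event of probability $f(t_2+m+t_4)$. The other requirement is $g_1+g_3=g_0$, whose conditional probability is at most $f(t_1+t_3)$ by (5). Hence
$$B\le f(t_1+t_3)\,f(t_2+m+t_4)<f(t_1+t_2)\,f(t_3+t_4)=A.$$
Here we used (6), whose two inequalities cannot both be equalities because $m>0$.

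Exchanging leaves 1 and 2 gives the same conclusion for the tree $14|23$. So $T$ has strictly the least expected Fitch length, and the law of large numbers completes the proof. $\square$

This one inequality replaces the two explicit expansions in [13], one for each shape of rooted tree.

### 3.2 A Poisson-style bound on Fitch lengths

We now let the colors form any finite abelian group, with independent increments on the edges of $T^{+\rho}$ as before. We assume:

(A) On each edge of $T^{+\rho}$, the increment $0$ is at least as likely as any other single increment.

Condition (A) holds in the 2-color Neyman model. It also holds in the extended 3ST model if the left sides of (1) are positive on every edge of $T^{+\rho}$, because $P_0-P_a$ is the average of two of them.

Let $P[j]$ be the probability that the leaf coloring has Fitch length $j$ on $T$. The following result is the "Bealey Theorem" [13, Theorem 11] when $T$ is fully resolved and the model is Neyman's. That case was applied to invariant sites in [11].

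**Theorem 4** *Let $T$ be any phylogenetic tree, and assume (A). Then $P[0]>0$ and, with $\mu=P[1]/P[0]^2$, we have for every $k\ge1$*
$$\sum_{j\ge k}P[j]\le P[1]\sum_{j\ge k}\frac{\mu^{j-1}}{j!}.$$

**Proof** For an edge $e$ of $T^{+\rho}$, let $p_e$ be the probability of a nonzero increment. Let $R[j]$ be the probability that exactly $j$ increments are nonzero. By (A) each $p_e<1$, so $P[0]\ge R[0]=\prod_e(1-p_e)>0$. The main step is the inequality
$$P[0]^2\le R[0].\tag{7}$$

Direct the edges away from $\rho$. Let $F$ consist of one outgoing edge at each non-leaf vertex, and condition on the increments on $F$. From any vertex $v$, the edges of $F$ lead to a leaf $\ell(v)$, so the difference $d(v)=\chi(\ell(v))-\chi(v)$ is now known. If all leaves have the same color, then the increment on each edge $(u,v)$ outside $F$ must take the known value $d(u)-d(v)$. By independence and (A),
$$P[0]\le\prod_{e\notin F}(1-p_e).$$
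Every non-leaf vertex has at least two outgoing edges, so there are two disjoint choices of $F$. Each edge lies outside at least one of them, and multiplying the two bounds gives (7).

The remaining steps follow [13]. Put $\nu=\sum_ep_e/(1-p_e)$. For $j\ge1$, summing over sets $U$ of $j$ edges,
$$R[j]=R[0]\sum_{|U|=j}\ \prod_{e\in U}\frac{p_e}{1-p_e}\le R[0]\frac{\nu^j}{j!},$$
with equality when $j=1$. A single nonzero increment produces a leaf coloring of Fitch length 1, so $R[0]\nu=R[1]\le P[1]$. Together with (7), this gives $\nu\le\mu$, and hence $R[j]\le P[1]\mu^{j-1}/j!$. A Fitch length of at least $k$ requires at least $k$ nonzero increments, so summing over $j\ge k$ proves the theorem. $\square$

**Remark** In [13], inequality (7) is obtained by squaring the Hadamard expansion of $P[0]$ and comparing terms through a recursively defined bijection between pairs of path sets and sets of edges. The conditioning argument needs neither step, and so is not confined to two colors or to fully resolved trees. Systems of edge-disjoint paths were used earlier by Tuffley and Steel [17] to bound pattern probabilities, in relating parsimony to likelihood.

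## 4 Conclusion

A row of the Hadamard matrix gives each pattern a sign, and the sign of the observed pattern is a product of independent signs, one for each edge. On any edge, either none or two of the three substitution types change the sign, and Kimura's edge lengths are defined so that the mean sign is then the required exponential. Multiplying over the edges gives the inversion theorem.

The same independence yields both parsimony results of [13] without expanding the conjugation. Conditioning on well-chosen edges may also be useful for other inequalities between pattern probabilities.

## References

[1] J. D. Bashford, P. D. Jarvis, J. G. Sumner and M. A. Steel, U(1)×U(1)×U(1) symmetry of the Kimura 3ST model and phylogenetic branching processes, arXiv:q-bio/0310037.

[2] D. Bryant, Extending tree models to split networks, in: L. Pachter and B. Sturmfels (eds.), *Algebraic Statistics for Computational Biology*, Cambridge University Press, 2005, 322–334.

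[3] D. Bryant, Hadamard phylogenetic methods and the $n$-taxon process, arXiv:0806.1378.

[4] P. Buneman, The recovery of trees from measures of dissimilarity, in: *Mathematics in the Archaeological and Historical Sciences*, Edinburgh University Press, 1971, 387–395.

[5] S. N. Evans and T. P. Speed, Invariants of some probability models used in phylogenetic inference, *Ann. Statist.* 21 (1993) 355–377.

[6] J. Felsenstein, Cases in which parsimony or compatibility methods will be positively misleading, *Syst. Zool.* 27 (1978) 401–410.

[7] M. D. Hendy, The relationship between simple evolutionary tree models and observable sequence data, *Syst. Zool.* 38 (1989) 310–321.

[8] M. D. Hendy and D. Penny, A framework for the quantitative study of evolutionary trees, *Syst. Zool.* 38 (1989) 297–309.

[9] M. D. Hendy and S. Snir, Hadamard conjugation for the Kimura 3ST model: combinatorial proof using path sets, *IEEE/ACM Trans. Comput. Biol. Bioinform.* 5 (2008) 461–471.

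[10] M. Kimura, Estimation of evolutionary distances between homologous nucleotide sequences, *Proc. Natl. Acad. Sci. USA* 78 (1981) 454–458.

[11] P. J. Lockhart, A. W. D. Larkum, M. A. Steel, P. J. Waddell and D. Penny, Evolution of chlorophyll and bacteriochlorophyll: the problem of invariant sites in sequence analysis, *Proc. Natl. Acad. Sci. USA* 93 (1996) 1930–1934.

[12] F. A. Matsen, Fourier transform inequalities for phylogenetic trees, arXiv:0711.3492.

[13] M. A. Steel, M. D. Hendy and D. Penny, Reconstructing phylogenies from nucleotide pattern probabilities: a survey and some new results, *Discrete Appl. Math.* 88 (1998) 367–396.

[14] M. A. Steel, M. D. Hendy, L. A. Székely and P. L. Erdős, Spectral analysis and a closest tree method for genetic sequences, *Appl. Math. Lett.* 5(6) (1992) 63–67.

[15] J. G. Sumner, P. D. Jarvis and B. R. Holland, A tensorial approach to the inversion of group-based phylogenetic models, *BMC Evol. Biol.* 14 (2014) 236.

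[16] L. A. Székely, M. A. Steel and P. L. Erdős, Fourier calculus on evolutionary trees, *Adv. Appl. Math.* 14 (1993) 200–216.

[17] C. Tuffley and M. Steel, Links between maximum likelihood and maximum parsimony under a simple model of site substitution, *Bull. Math. Biol.* 59 (1997) 581–607.
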